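# Exact Test-then-Punish: The Information Cost of Mixed Cooperation in Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted repeated games in which players wish to follow a mixed profile $w$ but see only realized actions. The test-then-punish strategies of Capitaine et al. (2026) sustain $w$ approximately, and trade control of wrongful punishment against subgame perfection. We ask what it costs to have an exact equilibrium with no wrongful punishment.

As the discount factor $\beta$ tends to one, play in every Nash equilibrium departs from i.i.d. $w$ at a relative entropy rate of at least $(C-o(1))(1-\beta)$. Here $C$ is the sum, over players, of the share of a player's first-order payoff variance that comes from her own action. Suppose that $w$ gives everyone strictly more than some static Nash equilibrium. Under a rank condition, generic when all players mix, we attain the bound with an explicit subgame perfect equilibrium that never punishes on path.

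Without the rank condition, a tester who sends secret quotas can make play exactly i.i.d. $w$ in exact equilibrium. This takes $(1+o(1))(1-\beta)$ nats per round for each player who is not indifferent over her support. That rate is optimal among schemes whose messages reveal nothing about the opponents' next actions.

## 1 Introduction

Many long-run agreements ask the parties to randomize, for instance so that outsiders cannot anticipate their moves. Such agreements are hard to enforce, because every action in the agreed support has an innocent explanation.

Capitaine, Scheid, Boursier, Durmus and Jordan (2026) enforce them with hypothesis tests. Players follow a mixed profile $w$ until a test rejects it, and then revert to a static equilibrium. Their anytime test keeps the probability of wrongful punishment small, but its guarantee is an approximate Nash equilibrium against stationary deviations. Their batch test covers all deviations and gives approximate subgame perfection. However, when everyone mixes, it eventually punishes honest players with probability one.

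The best conceivable improvement would be an exact equilibrium whose play is i.i.d. $w$ forever. This is impossible in their model if some player is not indifferent over her support. That raises a first question: *how close to i.i.d. $w$ can the play of an exact equilibrium be?*

In their motivating examples, auditing and anti-doping control, a third party runs the test. This suggests a second question: *how much must such a tester tell the players for i.i.d. $w$ to be exact equilibrium play?*

We answer both, with sharp constants, for patient players. Write $\alpha=1-\beta$. Table 1 compares the guarantees.

| | Equilibrium | Deviations | Type I error | Cost per round |
|---|---|---|---|---|
| Anytime test | Nash, error of order $\alpha^{1/5}$ | stationary | order $\alpha^{1/5}$ | – |
| Batch test | subgame perfect with high probability, error of order $\alpha^{1/3}$ up to a logarithm | all | 1 if all mix | – |
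| Public accounts (Section 3) | exact, subgame perfect | all | 0 | $(C+o(1))\alpha$ nats of distortion |
| Secret quotas (Section 4) | exact, with a tester | all | 0 | $(1+o(1))\alpha$ nats per non-indifferent player |

*Table 1: The first two rows follow from Corollaries 2 and 3 and Proposition 4 of Capitaine et al. (2026). The last two require that $w$ pays everyone strictly more than a static equilibrium. The third also requires a rank condition.*

Our contributions are the following.

1. **A lower bound for all strategies.** Every Nash equilibrium has relative entropy rate at least $C\alpha-O(\alpha^{3/2})$ with respect to i.i.d. $w$, where $C$ is given in closed form. The leading term persists for the approximate subgame perfect equilibria of Capitaine et al. when both tolerances are $o(\sqrt\alpha)$.
2. **A matching equilibrium.** Under the two conditions in Table 1, an explicit strategy attains this rate. We also find the optimum over $T$ rounds, which is $C(\alpha T-\frac12\log\frac1\alpha)_+$ up to an error $O(\alpha^{3/2}T+\log\log\frac1\alpha)$.
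3. **Exactly i.i.d. play.** If $w$ pays strictly more than a static equilibrium, secret quotas remove the distortion altogether. Among schemes that reveal nothing about opponents' next actions, the optimal message rate to a non-indifferent player is $(1+o(1))\alpha$. The leading constant does not depend on the game.

### Related work

Statistical review of opponents goes back at least to Radner (1985). Gauthier et al. (2026) develop anytime tests for deviations from equilibrium. If only payoffs matter, exact equilibria are classical: Fudenberg and Maskin (1991) use deterministic action sequences. The relative entropy rate of such a sequence with respect to a nondegenerate $w$ stays bounded away from zero.

We borrow deterministic sequences as a rarely used safeguard. We also borrow the device of making players indifferent through continuation payoffs (Abreu et al., 1990; Fudenberg et al., 1994). Cavounidis et al. (2025) show that such indifference must be tuned to the discount factor, as it is here. Hörner and Takahashi (2016) give convergence rates for payoff sets, and Hubáček et al. (2016) study how little randomness an equilibrium can use.

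The closest antecedent of our lower bound is Sugaya and Wolitzky (2023). They bound a player's incentives in terms of discounting, monitoring precision and the variance of her on-path payoffs. That mechanism already points to the order $1-\beta$. What we add is the sharp constant, which requires treating all players jointly, together with the finite-horizon formula and equilibria that attain both.

Two ideas come from control theory. Promised payoffs form an unstable linear system with pole $1/\beta$, and our feedback rule is its minimum-energy stabilizer (see Braslavsky et al., 2007). The message rate $\log(1/\beta)\approx\alpha$ is the one suggested by the data-rate theorem (Tatikonda and Mitter, 2004).

Finally, quotas as an incentive device are studied by Jackson and Sonnenschein (2007), and discounted quotas by Frankel (2016). We randomize them so that they leave no trace in the law of play.

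### Organization

Section 2 presents the model and the lower bound. Section 3 constructs the matching equilibrium, and Section 4 treats secret quotas. All proofs are in the appendices.

## 2 Setting and the Lower Bound

**Notations.** Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\mathrm{KL}$ for relative entropy and $H$ for entropy. Throughout, $\alpha=1-\beta\le 1/2$. The letter $c$ denotes positive constants that may change from line to line. They depend only on the stage game and on the profiles $w$ and $b$ below, as does the meaning of "$\beta$ close to one".

### 2.1 Framework

Player $i\in[N]$ has a finite action set $\mathcal A^i$ and a utility $u^i:\prod_j\mathcal A^j\to[0,1]$, extended multilinearly. Before round $t\ge0$, everyone knows the history $h_t=(A_0,\dots,A_{t-1})$ of realized actions. A strategy profile $s$ prescribes a product distribution $p_t=s(h_t)$ for $A_t$. Continuation payoffs are
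$$U^i(s;h_t)=\alpha\sum_{k\ge t}\beta^{k-t}\,\mathbb E^s[u^i(A_k)\mid h_t].$$
Fix a cooperative profile $w=w^1\otimes\dots\otimes w^N$ with payoff $v=u(w)$, and a static Nash equilibrium $b$ with payoff $\underline u$.

**Definition 1** (Capitaine et al., 2026). A profile $s$ is an *$(\varepsilon,\delta)$-HP-SPNE* if, for every $t$, with $\mathbb P^s$-probability at least $1-\delta$ no player can raise her continuation payoff at $h_t$ by more than $\varepsilon$.

Every Nash equilibrium satisfies this with $\varepsilon=\delta=0$, since it is optimal at histories of positive probability. We reserve the term SPNE for the usual, stronger requirement of optimality at all histories.

**Definition 2.** The *distortion* of $s$ over $T$ rounds is
$$D_T(s)=\mathrm{KL}\big(\text{law of }h_T\,\big\|\,w^{\otimes T}\big)=\sum_{t<T}\mathbb E^s\,\mathrm{KL}(p_t\|w).$$

The distortion is the largest expected logarithm, under $s$, of a $T$-round e-value for the null hypothesis that play is i.i.d. $w$. It thus measures the evidence available to an observer who knows the strategies. For uniform $w$, minimizing it amounts to maximizing the entropy of play.

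### 2.2 The lower bound

The effect of player $j$'s action $a$ on player $i$, and the variance of that effect, are
$$g^{ij}(a)=u^i(a,w^{-j})-v^i,\qquad \sigma_{ij}^2=\mathbb E_{w^j}\big[(g^{ij})^2\big].$$
Let $g^{\bullet j}=(g^{ij})_{i\in[N]}$, and set
$$\ell(a)=\sum_j g^{\bullet j}(a^j),\qquad G=\mathbb E_w[\ell\ell^\top]=\sum_j\mathbb E_{w^j}\big[g^{\bullet j}(g^{\bullet j})^\top\big].$$
Let $J=\{i:\sigma_{ii}>0\}$ be the set of players who are not indifferent over their support. Define
$$C=\sum_{i\in J}\frac{\sigma_{ii}^2}{G_{ii}}=\sum_{i\in J}\frac{\sigma_{ii}^2}{\sigma_{i1}^2+\dots+\sigma_{iN}^2}.\tag{1}$$

**Theorem 1.** *For every $\beta\in[1/2,1)$, every $T\ge1$ and every $(\varepsilon,\delta)$-HP-SPNE $s$,*
$$D_T(s)\ge C\Big(\alpha T-\tfrac12\log\tfrac1\alpha\Big)-c-c\,\alpha T\Big(\sqrt\alpha+(\xi^2/\alpha)^{1/3}\Big),\tag{2}$$
*where $\xi=\varepsilon+\delta$. If $C>0$, every Nash equilibrium also satisfies*
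$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\sum_j\mathbb E^s\|p_t^j-w^j\|_1\ge\sqrt\alpha/c.\tag{3}$$

The theorem assumes nothing about the form of the tests or the punishments.

Here is a heuristic for the constant. To keep player $i$ indifferent, each round must change her promised payoff by an amount $y$ of variance $\alpha^2\sigma_{ii}^2$. Shifting her stage payoff by $x$ costs about $x^2/(2G_{ii})$ nats. The cheapest way to repay $y$ over the future then costs about $y^2/(\alpha G_{ii})$. Each round therefore creates a cost of $\alpha\sigma_{ii}^2/G_{ii}$. The proof shows that these costs add up across players, although a single change in play affects all of them.

## 3 Exact Equilibrium via Public Accounts

We now show that Theorem 1 is sharp under two conditions.

**Condition 1.** $v^i>\underline u^i$ for every $i$.

**Condition 2.** $G$ is nonsingular.

The matrix $G$ is the Gram matrix of $N$ functions in a space of dimension $\sum_j(|\operatorname{supp}w^j|-1)$. If every player mixes, Condition 2 therefore holds for almost every $u$.

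Write $\langle y,y'\rangle=y^\top G^{-1}y'$ and $\|y\|^2=\langle y,y\rangle$, and fix a small constant $\eta>0$. The *account strategy* keeps a public vector $Y_t\in\mathbb R^N$, with $Y_0=0$, and promises the payoff $v+Y_t$. Round $t$ proceeds as follows.

1. **Play.** If $\|Y_t\|\le\eta$, player $j$ uses
$$p_t^j(a)=w^j(a)\big(1+\kappa\langle g^{\bullet j}(a),Y_t\rangle\big),\qquad\kappa=2.\tag{4}$$
Otherwise $p_t$ is a pure profile maximizing $\langle Y_t,u(a)\rangle$ over $a\in\operatorname{supp}w$, with a fixed tie-breaking rule.
2. **Test.** If $A_t\notin\operatorname{supp}p_t$, everyone plays $b$ forever after.
3. **Update.** Otherwise, with $G_{\bullet j}$ the $j$-th column of $G$,
$$Y_{t+1}=\frac{Y_t-\alpha(u(p_t)-v)-\alpha Z_t}{\beta},\qquad Z_t=\sum_j\frac{G_{\bullet j}}{G_{jj}}\big(u^j(A_t^j,p_t^{-j})-u^j(p_t)\big).\tag{5}$$

The term $Z_t$ charges each player exactly what her realized action gained. It moves the other accounts in the direction that is cheapest to repay. Deviations inside the support go undetected, but they earn nothing.

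**Theorem 2.** *Assume Conditions 1 and 2. There is $\eta>0$ such that, for $\beta$ close to one, the account strategy has the following properties.*

*(i) It is an SPNE with payoff exactly $v$.*

*(ii) Punishment has probability zero on the equilibrium path.*

*(iii) For every $t$, $\ \mathbb E\,\mathrm{KL}(p_t\|w)\le C\alpha+c\alpha^{3/2}$.*

By (iii) and Pinsker's inequality, any $L$ consecutive rounds are within $c\sqrt{\alpha L}$ of i.i.d. $w$ in total variation. No test on a single batch of $o(1/\alpha)$ rounds can tell the two apart.

**Corollary 1.** *Assume Conditions 1 and 2, and let $\beta$ be close to one. Then*
$$\inf_s\ \liminf_{T\to\infty}\frac{D_T(s)}T=C\alpha+O(\alpha^{3/2}),$$
*and for every $T\ge1$,*
$$\Big|\inf_s D_T(s)-C\Big(\alpha T-\tfrac12\log\tfrac1\alpha\Big)_+\Big|\le c\Big(\alpha^{3/2}T+\log\log\tfrac1\alpha\Big).$$
*The infima may be taken over all Nash equilibria, or only over SPNE that have payoff $v$ and never punish on path.*

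As an example, consider the prisoner's dilemma in which cooperating costs $1$ and gives $B>1$ to the opponent, rescaled to $[0,1]$. Let both players cooperate with the same probability in $(0,1)$. Both conditions hold, and $C=2/(1+B^2)$ whatever that probability is.

## 4 Exact Equilibrium via Secret Quotas

The distortion in Theorem 1 arises because the players' obligations are public. We now add a nonstrategic tester, that is, a mediator in the sense of Forges (1986).

Before round $t$, the tester privately sends each player $i$ a message $m^i_t$ from a countable set. Messages may depend randomly on past actions and messages. After the round, the tester may publicly announce a rejection. Players randomize independently, given the public history and their own messages. A *scheme* consists of the tester's rule and the players' strategies.

**Definition 3.** A scheme is *faithful* if rejection has probability zero and, for all $i$ and $t$:

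- given $h_t$, the profile $A_t$ has law $w$;
- given $h_t$ and $m^i_0,\dots,m^i_t$, the opponents' profile $A_t^{-i}$ has law $w^{-i}$.

Its *message rate* to player $i$ is $R^i=\limsup_T H(m_0^i,\dots,m_{T-1}^i)/T$.

Under a faithful scheme, the null hypothesis of i.i.d. play is true for an outside observer, and for each player about her opponents. Dictating every action is faithful, at the constant rate $H(w^i)$. The optimal rate is far smaller.

**Theorem 3.** *(i) For $\beta\in[1/2,1)$, every faithful scheme whose strategies form a Nash equilibrium has $R^i\ge\alpha-c\alpha^{3/2}$ for all $i\in J$.*

*(ii) Assume Condition 1 and let $\beta$ be close to one. There is a faithful scheme whose strategies are optimal at every information set, with $R^i=0$ for $i\notin J$ and*
$$R^i\le\alpha\Big(1+\frac{c}{\log(1/\alpha)}\Big)\quad\text{for }i\in J.$$

The scheme works in batches. At the start of each batch, player $i$ receives a quota for the discounted sum of $g^{ii}(A^i_t)$. She then plays $w^i$ conditioned on meeting the quota up to rounding.

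Rounding keeps the messages short, but on its own it would leave small profitable deviations. The tester removes them by carrying the rounding error into the mean of the next quota. The rounding is unbiased given the actions, and the law of the next quota is affine in the error. The correction therefore does not change the law of play.

## 5 Conclusion

For patient players and a profile that pays strictly more than a static equilibrium, exact incentives are compatible with the absence of wrongful punishment. With public strategies and the rank condition, the optimal price is a distortion of about $C(1-\beta)$ nats per round. With faithful private messages, it is about $1-\beta$ nats per round for each non-indifferent player.

We leave two cases open. When $G$ is singular, the lower bound holds but we do not determine the optimal constant. We also do not determine the optimal message rate when the tester's messages must be public.

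## A Statistical Background

For a product distribution $p$, write $\rho(p)=\sum_j\|p^j-w^j\|_1$. We use four standard facts.

- **Pinsker's inequality**, applied to each factor, gives $\rho(p)^2\le2N\,\mathrm{KL}(p\|w)$.
- **The Gibbs variational inequality** states that $\mathbb E_pf\le\mathrm{KL}(p\|w)+\log\mathbb E_we^f$.
- **Hoeffding's lemma** states that a centered variable with $|X|\le a$ has $\mathbb Ee^X\le e^{a^2/2}$.
- **Azuma's inequality** states that a martingale started at $0$, with increments bounded by $a_k$, satisfies $\mathbb P(\sup_k|M_k|\ge x)\le2\exp(-x^2/(2\sum_ka_k^2))$. We apply it to vectors coordinate by coordinate.

**Lemma 1.** *For every product distribution $p$ and every $\lambda\in\mathbb R^N$,*
$$\lambda\cdot(u(p)-v)\le\mathrm{KL}(p\|w)+\tfrac12\lambda^\top G\lambda+c|\lambda|^3.$$

*Proof.* Assume $\mathrm{KL}(p\|w)<\infty$. Expanding the multilinear map $u$ around $w$ gives
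$$|u(p)-v-\mathbb E_p\ell|\le c\rho(p)^2\le c_1\mathrm{KL}(p\|w).\tag{6}$$
If $|\lambda|\ge1/(2c_1)$, the claim holds because its left side is at most $\sqrt N|\lambda|\le c|\lambda|^3$.

Otherwise let $\theta=1-c_1|\lambda|\in[1/2,1]$. The Gibbs inequality for the centered function $\lambda\cdot\ell/\theta$, followed by a Taylor expansion, gives
$$\lambda\cdot\mathbb E_p\ell\le\theta\,\mathrm{KL}(p\|w)+\frac{\lambda^\top G\lambda}{2\theta}+c|\lambda|^3.$$
Combine this with (6) and $1/\theta\le1+2c_1|\lambda|$. ∎

## B Proof of the Lower Bound

We prove a statement for general filtrations, so that it also applies to Theorem 3. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$.

**Lemma 2.** *Let $(\mathcal F_t)$ be a filtration. Suppose that $A_t$ is $\mathcal F_{t+1}$-measurable and that its conditional law $p_t$ given $\mathcal F_t$ is a product. Let $V_t\in[0,1]^N$ be adapted. Suppose that, whenever $p^i_t(a)>0$,*
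$$\alpha\,d_t^i(a):=V^i_t-\alpha u^i(a,p_t^{-i})-\beta\,\mathbb E[V^i_{t+1}\mid\mathcal F_t,A^i_t=a]\ge0.\tag{7}$$
*Set $\bar d^i_t=\mathbb E_td^i_t(A^i_t)$, and suppose that $\sum_{t<T}\mathbb E\bar d^i_t\le\xi(T+1/\alpha)$ for all $i$ and $T$.*

*Then $D=\sum_{t<T}\mathbb E\,\mathrm{KL}(p_t\|w)$ satisfies (2). If $\xi=0$ and $C>0$, then (3) holds.*

*Proof.* Let $n=\lceil\log(1/\alpha)/(2\alpha)\rceil$, so that $\beta^n\le\sqrt\alpha$. With $c\ge C$, the bound (2) is trivial when $T\le n$ or $\xi>\sqrt\alpha$. Assume neither holds. In particular $1/\alpha\le cT$. Put
$$Y_t=V_t-v,\qquad\Delta_t=u(p_t)-v,\qquad P=\sum_{t<T}\mathbb E\rho(p_t).$$

**Step 1: a process of multipliers.** Let $e^i_t=g^{ii}(A^i_t)-\mathbb E_tg^{ii}(A^i_t)$. Given $\mathcal F_t$, these variables are centered, bounded by $1$ and independent across players.

Fix $M\ge1$. Define $\lambda_0=0$ and $\lambda_{t+1}=\beta(\lambda_t+\mu_t)$, where $\mu^i_t=0$ for $i\notin J$ and
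$$\mu_t^i=-\frac{2\alpha\chi_te^i_t}{G_{ii}}\quad(i\in J),\qquad\chi_t=\mathbf 1\{t<T-n,\ |\lambda_t|\le M\sqrt\alpha\}.$$
Since $|\mu_t|\le c\alpha$, induction gives $|\lambda_t|\le M\sqrt\alpha+c\alpha\le cM\sqrt\alpha$.

Azuma's inequality for $\lambda_t=\sum_{k<t}\beta^{t-k}\mu_k$ gives $\mathbb E|\lambda_t|^q\le c\alpha^{q/2}$ for $q=1,2,3$, uniformly in $M$. Hence
$$\mathbb P(\chi_t=0)\le c/M^2\quad(t<T-n),\qquad\mathbb E|\lambda_T|=\beta^n\,\mathbb E|\lambda_{T-n}|\le c\alpha.\tag{8}$$

**Step 2: incentives force payoffs to correlate with $\lambda_t$.** Evaluate (7) at $a=A^i_t$, multiply by $e^i_t$ and take $\mathbb E_t$. This gives
$$-\beta\,\mathbb E_t[e^i_tY^i_{t+1}]=\alpha\,\mathbb E_t\big[e^i_t\big(u^i(A^i_t,p_t^{-i})+d^i_t(A^i_t)\big)\big]\ge\alpha\big(\sigma_{ii}^2-c\rho(p_t)-\bar d^i_t\big).$$
The inequality uses that the covariance of $g^{ii}$ and $u^i(\cdot,p^{-i})$ under $p^i$ is a polynomial in $p$, equal to $\sigma_{ii}^2$ at $p=w$. Summing over $J$,
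$$\beta\,\mathbb E_t[\mu_t\cdot Y_{t+1}]\ge2\alpha^2C\chi_t-c\alpha^2\big(\rho(p_t)+|\bar d_t|\big).\tag{9}$$

Averaging (7) over $a$ gives $Y_t=\alpha(\Delta_t+\bar d_t)+\beta\mathbb E_tY_{t+1}$. Therefore
$$\mathbb E[\lambda_{t+1}\cdot Y_{t+1}]-\mathbb E[\lambda_t\cdot Y_t]=\beta\,\mathbb E[\mu_t\cdot Y_{t+1}]-\alpha\,\mathbb E[\lambda_t\cdot(\Delta_t+\bar d_t)].$$
Sum over $t<T$ and divide by $\alpha$. By (8), the boundary term is at most $c$. The terms in $\bar d_t$ total at most $cM\sqrt\alpha\,\xi T$. Using (8) and (9), we obtain
$$\sum_{t<T}\mathbb E[\lambda_t\cdot\Delta_t]\ge2C\alpha(T-n)\Big(1-\frac c{M^2}\Big)-c\alpha P-cM\sqrt\alpha\,\xi T-c.\tag{10}$$

**Step 3: this correlation costs relative entropy.** By conditional independence, only the diagonal of $G$ contributes to
$$\mathbb E_t[\mu_t^\top G\mu_t]=4\alpha^2\chi_t\sum_{i\in J}\frac{\mathbb E_t(e^i_t)^2}{G_{ii}}\le4\alpha^2\big(C\chi_t+c\rho(p_t)\big).$$
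The $\mu_t$ are martingale differences, and $\sum_{k\ge1}\beta^{2k}\le1/(2\alpha)$. Thus
$$\sum_{t<T}\mathbb E[\lambda_t^\top G\lambda_t]\le2C\alpha(T-n)+c\alpha P.$$
Lemma 1 and the third moment bound now yield
$$\sum_{t<T}\mathbb E[\lambda_t\cdot\Delta_t]\le D+C\alpha(T-n)+c\alpha P+c\alpha^{3/2}T.\tag{11}$$

**Step 4: conclusion.** To prove (2) we may assume $D\le C\alpha T$. Since $\alpha\rho\le\alpha^{3/2}+\sqrt\alpha\rho^2$, Pinsker's inequality gives
$$\alpha P\le\alpha^{3/2}T+c\sqrt\alpha D\le c\alpha^{3/2}T.$$
Comparing (10) and (11),
$$D\ge C\alpha(T-n)-c-c\alpha T\big(\sqrt\alpha+M^{-2}+M\xi/\sqrt\alpha\big).$$
Take $M=(\sqrt\alpha/\xi)^{1/3}$, or let $M\to\infty$ if $\xi=0$. Since $\alpha n\le\frac12\log\frac1\alpha+1$, this proves (2).

For (3), take $\xi=0$ and fix a constant $M$ with $c/M^2\le1/2$ in (10). Since $\lambda_t\cdot\Delta_t\le c\sqrt\alpha\,\rho(p_t)$, we get $c\sqrt\alpha P\ge C\alpha(T-n)-c$. Divide by $T$ and let $T\to\infty$. ∎

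*Proof of Theorem 1.* Take $\mathcal F_t=\sigma(h_t)$ and $V^i_t=\sup_{\tilde s^i}U^i(\tilde s^i,s^{-i};h_t)$. The Bellman equation gives (7).

The regret $W^i_t=V^i_t-U^i(s;h_t)$ lies in $[0,1]$, and $\mathbb EW^i_t\le\varepsilon+\delta=\xi$. It satisfies $W^i_t=\alpha\bar d^i_t+\beta\mathbb E_tW^i_{t+1}$. Hence
$$\alpha\sum_{t<T}\mathbb E\bar d^i_t=\mathbb EW^i_0+\alpha\sum_{0<t<T}\mathbb EW^i_t-\beta\,\mathbb EW^i_T\le\xi(1+\alpha T),$$
and Lemma 2 applies. ∎

## C Proofs in the Public Setting

For Corollary 1 we also allow $\kappa=0$ in (4), according to any deterministic schedule. At a state $Y_t=y$ with prescribed profile $p$, write
$$\bar y=\frac{y-\alpha(u(p)-v)}\beta,$$
so that $Y_{t+1}=\bar y-(\alpha/\beta)Z_t$. Under $p$, the vector $Z_t$ is centered and $\|Z_t\|\le c$.

**Lemma 3.** *Assume Conditions 1 and 2. For small enough $\eta$, and then for $\beta$ close to one, the following hold whenever $\|y\|\le2\eta$.*

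*(a) If $\kappa=2$ or $\|y\|>\eta$, then $\|\bar y\|\le(1-\alpha+c\alpha\|y\|)\|y\|$ and $\|\bar y\|\le(1-\alpha/2)\|y\|$.*

*(b) $\mathbb E_p\|Z_t\|^2\le C+c\|y\|$ and $\mathrm{KL}(p\|w)\le2\|y\|^2+c\|y\|^3$.*

*(c) $|y^i|\le(v^i-\underline u^i)/2$ for all $i$, and $\|Y_{t+1}\|\le2\eta$ for every $A_t\in\operatorname{supp}p$.*

*Proof.* The first part of (c) holds for small $\eta$. For the rest we distinguish two cases.

*Case $\|y\|\le\eta$.* For small $\eta$, (4) defines a distribution, because $g^{\bullet j}$ is centered. The definition of $G$ gives $\mathbb E_p\ell=\kappa y$. By (6) and a Taylor expansion,
$$u(p)-v=\kappa y+O(\|y\|^2),\qquad\mathrm{KL}(p\|w)=\tfrac{\kappa^2}2\|y\|^2+O(\|y\|^3),$$
with constants independent of $\eta$. Since $(1-2\alpha)/\beta\le1-\alpha$, part (a) follows for small $\eta$.

The summands of $Z_t$ are independent and centered, and $\|G_{\bullet j}\|^2=G_{jj}$. Hence
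$$\mathbb E_p\|Z_t\|^2=\sum_j\frac{\operatorname{Var}_{p^j}u^j(\cdot,p^{-j})}{G_{jj}}\le C+c\|y\|.$$
Finally, $\|Y_{t+1}-y\|\le c\alpha\le\eta$, which gives (c).

*Case $\eta<\|y\|\le2\eta$.* Here $Z_t=0$ on the support of $p$, and $\mathrm{KL}(p\|w)\le c\le c\|y\|^3/\eta^3$. This gives (b).

For any $x\ne0$, the variable $\langle x,u(A)-v\rangle$ is centered under $w$. Its covariance with $\langle x,\ell(A)\rangle$ is $\|x\|^2>0$, so its maximum over $\operatorname{supp}w$ is positive. By compactness and homogeneity, this maximum is at least $\nu\|x\|$ for a constant $\nu>0$. Take $\eta\le\nu/8$. For small $\alpha$,
$$\beta^2\|\bar y\|^2\le\|y\|^2-2\alpha\nu\|y\|+c\alpha^2\le(1-4\alpha)\|y\|^2\le\beta^4\|y\|^2.$$
This gives (a) and (c). ∎

*Proof of Theorem 2.* Part (ii) is immediate from the definition of the test.

**Part (i).** Given $A^i_t=a$, the $i$-th coordinate of $Z_t$ has mean $u^i(a,p_t^{-i})-u^i(p_t)$. So (5) gives, for every $a\in\operatorname{supp}p^i_t$,
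$$\alpha u^i(a,p_t^{-i})+\beta\,\mathbb E[v^i+Y^i_{t+1}\mid h_t,A^i_t=a]=v^i+Y^i_t.\tag{12}$$
By Lemma 3(c), $\|Y_t\|\le2\eta$ at every history without a rejection. Iterating (12) shows that the continuation payoff at such a history is $v+Y_t$. It also shows that all actions in the support give this payoff.

An action outside the support yields at most $\alpha+\beta\underline u^i$. By Lemma 3(c), this is less than $v^i+Y^i_t$ for small $\alpha$. After a rejection, a static equilibrium is played. The one-shot deviation principle gives (i). This argument holds for every schedule of $\kappa\in\{0,2\}$.

**Part (iii).** Let $X_t=\|Y_t\|^2/\alpha$. By Lemma 3(a),
$$X_{t+1}\le(1-\alpha/2)X_t-(2/\beta)\langle\bar Y_t,Z_t\rangle+c\alpha.$$
The middle term is conditionally centered and bounded by $c\sqrt{\alpha X_t}$. For a small constant $\theta>0$, Hoeffding's lemma gives
$$\mathbb E_te^{\theta X_{t+1}}\le\exp\big(\theta(1-\alpha/4)X_t+c\alpha\big).$$
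By Jensen's inequality, $\log\mathbb Ee^{\theta X_{t+1}}\le(1-\alpha/4)\log\mathbb Ee^{\theta X_t}+c\alpha$. Since $X_0=0$,
$$\sup_t\mathbb E\exp(\theta\|Y_t\|^2/\alpha)\le c.\tag{13}$$
In particular $\mathbb E\|Y_t\|^q\le c\alpha^{q/2}$ for $q=1,2,3$. Parts (a) and (b) of Lemma 3 now give
$$\mathbb E\|Y_{t+1}\|^2=\mathbb E\|\bar Y_t\|^2+\frac{\alpha^2}{\beta^2}\mathbb E\|Z_t\|^2\le(1-2\alpha)\mathbb E\|Y_t\|^2+C\alpha^2+c\alpha^{5/2}.$$
Therefore $\mathbb E\|Y_t\|^2\le C\alpha/2+c\alpha^{3/2}$ for all $t$. The entropy bound in Lemma 3(b) yields (iii). ∎

*Proof of Corollary 1.* Theorem 1 and $D_T\ge0$ give both lower bounds. Theorem 2 gives the upper bound on the rate. It remains to prove the upper bound for finite $T$.

Let $\Lambda=\log(1/\alpha)$, and let $n$ be the largest integer with $\beta^n\ge\Lambda\sqrt\alpha$. For small $\alpha$,
$$\Lambda/2-\log\Lambda-1\le\alpha n\le\Lambda/2.$$
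Set $T'=(T-n)_+$. Use $\kappa=2$ before round $T'$ and $\kappa=0$ from then on. As noted above, this is an SPNE with payoff $v$ and no punishment on path. The first $T'$ rounds contribute at most $(C\alpha+c\alpha^{3/2})T'$ to $D_T$.

Let $\tau$ be the first $t\ge T'$ with $\|Y_t\|>\eta$. For $T'\le t<\tau$ we have $p_t=w$, so these rounds contribute nothing. Moreover,
$$\beta^kY_{T'+k}=Y_{T'}-\alpha\sum_{j<k}\beta^jZ_{T'+j}\qquad(0\le k\le\tau-T').$$
If $\tau<T$, the right side has norm above $\eta\Lambda\sqrt\alpha$ for some $k<n$. By (13) and Azuma's inequality, this has probability at most $ce^{-\Lambda^2/c}$.

Each round costs at most $c$, so the rounds from $T'$ on contribute at most $cne^{-\Lambda^2/c}\le c$. Since $\alpha T'\le(\alpha T-\Lambda/2)_++\log\Lambda+1$, the claim follows. ∎

## D Proofs in the Quota Setting

*Proof of Theorem 3(i).* Fix $i\in J$ and let $\mathcal F_t=\sigma(h_t,m^i_{\le t})$. Let $p^i_t$ be the law of $A^i_t$ given $\mathcal F_t$, and let $V_t$ be player $i$'s expected continuation payoff given $\mathcal F_t$.

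Given $\mathcal F_t$, the profile $A_t^{-i}$ has law $w^{-i}$ and is independent of $A^i_t$. In equilibrium, every action of positive probability yields $V_t$. Lemma 2 therefore applies, with $d_t=0$, to the one-player game with utility $u^i(\cdot,w^{-i})$ and target $w^i$. The constant (1) of that game equals $1$, so
$$\liminf_T\frac1T\sum_{t<T}\mathbb E\,\mathrm{KL}(p^i_t\|w^i)\ge\alpha-c\alpha^{3/2}.$$

Given $h_t$ alone, $A^i_t$ has law $w^i$. Each summand is thus a conditional mutual information, and
$$\sum_{t<T}I(A^i_t;m^i_{\le t}\mid h_t)\le\sum_{t<T}I(A_t;m^i_{<T}\mid h_t)=I(h_T;m^i_{<T})\le H(m^i_{<T}).\qquad∎$$

*Proof of Theorem 3(ii).* The tester runs an independent procedure for each player, using only that player's actions. After any rejection, everyone plays $b$ forever. A player outside $J$ receives no messages, plays $w^i$, and is rejected if she leaves its support. Now fix $i\in J$ and write $g=g^{ii}$.

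**Step 1: a reference law for one batch.** Let $L$ be the least integer with $\beta^L\le\alpha^{1/4}$. Let $x=(x_0,\dots,x_{L-1})$ be i.i.d. with law $w^i$, and put
$$S_t=\alpha\sum_{j<t}\beta^jg(x_j),\qquad\tau=L\wedge\min\{t:|S_t|\ge\alpha^{1/3}\}.$$
Optional stopping gives $\mathbb ES_\tau=0$ and $\mathbb ES_\tau^2\le\alpha$. Azuma's inequality gives
$$\mathbb P(\tau<L)\le q:=2\exp(-\alpha^{-1/3}/2).$$
For small $\alpha$, we have $\mathbb ES_L^2\ge\sigma_{ii}^2\alpha/4$ and $\mathbb ES_L^4\le3\alpha^2$. Since $|S_L-S_\tau|\le\mathbf 1\{\tau<L\}$, Hölder's inequality gives a constant $c_0\ge1$ with
$$\mathbb E|S_\tau|\ge\frac{(\mathbb ES_L^2)^{3/2}}{(\mathbb ES_L^4)^{1/2}}-q\ge\frac{\sqrt\alpha}{c_0}.$$

Set $\zeta=\beta^L\sqrt\alpha/(4c_0)$. Obtain $z$ by rounding $S_\tau$ at random to an adjacent point of $\zeta\mathbb Z$, so that
$$\mathbb E[z\mid x]=S_\tau,\qquad|z-S_\tau|\le\zeta.\tag{14}$$
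Let $Q$ be the law of $(x,z)$. Then $\mathbb E_Qz=0$ and, by Jensen's inequality, $\mathbb E_Q|z|\ge\sqrt\alpha/c_0$. Define
$$f(z)=\frac{\operatorname{sgn}z-\mathbb E_Q\operatorname{sgn}z}{\mathbb E_Q|z|},\qquad Q_r=(1+rf(z))\,Q.$$
For $|r|\le\sqrt\alpha/(4c_0)$ we have $|rf|\le1/2$. So $Q_r$ is a probability measure with $\mathbb E_{Q_r}z=r$. It has the same conditional law of $x$ given $z$ as $Q$.

**Step 2: the scheme.** Split time into batches of length $L$ and set $r_0=0$. In batch $k$, compute $S_t$ and $\tau$ from player $i$'s actions in that batch.

1. At the start, the tester draws a quota $z_k$ from the $z$-marginal of $Q_{r_k}$ and sends it to the player.
2. In rounds $t<\tau$ of the batch, she draws her action from $Q(x_t\mid z_k,x_{<t})$. An action of conditional probability zero is rejected.
3. In rounds $t\ge\tau$, the tester draws a fresh action from $w^i$ and dictates it. Any other action is rejected.
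4. At the end, the tester sets $r_{k+1}=\beta^{-L}(z_k-S_\tau)$.

If no action is rejected, the batch and its quota lie in the support of $Q$. By (14), $|r_{k+1}|\le\sqrt\alpha/(4c_0)$, so the scheme is well defined.

**Step 3: faithfulness.** On path there is no rejection. Under $Q$, given $z$ and the actions before $\tau$, the remaining actions are i.i.d. $w^i$. Hence, given all earlier actions and messages, the actions $x^{(k)}$ and the quota $z_k$ of batch $k$ have joint law $Q_{r_k}$.

We show by induction that
$$\mathbb E[r_k\mid x^{(0)},\dots,x^{(k-1)}]=0.$$
This holds for $k=0$. Suppose it holds for $k$. Since $Q_r$ is affine in $r$, the pair $(x^{(k)},z_k)$ has law $Q$ given the earlier actions alone. Then (14) gives the claim for $k+1$.

Thus player $i$'s actions are i.i.d. $w^i$, and each $z_k$ has its $Q$-marginal. The players' procedures are independent, so the scheme is faithful.

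**Step 4: incentives.** Until she triggers a rejection, player $i$ faces i.i.d. draws from $w^{-i}$, whatever she does. In round $t$ of batch $k$, after that round's message, define
$$Y=\beta^{-t}(z_k-S_{t\wedge\tau})+\alpha g(m)\mathbf 1\{t\ge\tau\},$$
where $m$ is the dictated action when there is one. Then $|Y|\le c\alpha^{1/3}\beta^{-L}\le c\alpha^{1/12}$.

Let $Y'$ be the same quantity in the next round. After any accepted action $a$,
$$\mathbb E[Y'\mid a]=\beta^{-t-1}\big(z_k-S_{(t+1)\wedge\tau}\big).$$
Within a batch, this holds because the next dictated action, if any, has $\mathbb Eg=0$. At the end of a batch, it holds because $Y'=z_{k+1}$ has mean $r_{k+1}$. Consequently
$$\alpha\big(v^i+g(a)\big)+\beta\,\mathbb E[v^i+Y'\mid a]=v^i+Y$$
for every accepted $a$. Every strategy that avoids rejection therefore earns $v^i+Y$.

A rejected action earns at most $\alpha+\beta\underline u^i$, which is smaller for $\beta$ close to one by Condition 1. For players outside $J$, the same argument applies with $Y=0$. After a rejection, $b^i$ is optimal under any beliefs. The strategies are thus optimal at every information set.

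**Step 5: the rate.** The integer $z_k/\zeta$ has mean absolute value at most $B=c\beta^{-L}$. Its entropy is at most its cross-entropy with the law proportional to $e^{-|j|/B}$ on $\mathbb Z$. Hence
$$H(z_k)\le\log B+c\le L\log(1/\beta)+c.$$

In any round, an action is dictated with probability at most $q$. That part of the message has entropy at most $q\log(e|\mathcal A^i|/q)\le c\alpha^2$. By subadditivity of entropy,
$$R^i\le\log(1/\beta)+c/L+c\alpha^2.$$
Finally, $\log(1/\beta)\le\alpha+c\alpha^2$ and $L\log(1/\beta)\ge\frac14\log(1/\alpha)$. Together these give $R^i\le\alpha\big(1+c/\log(1/\alpha)\big)$. ∎
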